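# Four States Are Exponentially Harder than Three: Worst-Case Limits of Conformation Recovery in Cryo-EM with Known Poses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantee of Multi-CryoGAN asserts that a discrete distribution of conformations is determined by the distribution of its Cryo-EM images. We ask how many images this takes in the worst case, for bounded densities in the unit ball, Gaussian white noise, and a fixed small accuracy up to frequency $\Omega$. With an ideal microscope and known uniform poses, three states can be recovered from a number of images polynomial in $\Omega$. Four states require $\exp(\Theta(\Omega))$ images. For any fixed $K\ge4$, mixtures of $K$ states with at most three linear modes of variation require $\exp(\Theta(K^{1/3}\Omega))$ images as $\Omega\to\infty$, with absolute constants in the exponent. The lower bounds also hold with unknown poses, shifts, and contrast transfer functions. Imaging each particle from two perpendicular directions moves the threshold from four states to eight, and no fixed finite tilt series moves it further. Without bounded support, which the printed guarantee does not assume, our construction gives an exact four-state counterexample.

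**Keywords:** Cryo-EM, Structural heterogeneity, Sample complexity, Distribution matching, Minimax lower bounds

## 1 Introduction

A Cryo-EM experiment records one noisy projection of each of many copies of a molecule. If the molecule is flexible, the object to be reconstructed is a probability distribution over 3D structures. Since no copy is seen twice, it is not obvious that the images carry enough information about this distribution.

Gupta, Phan, Yoo, and Unser [1] proposed Multi-CryoGAN, which adjusts a distribution of conformations until its simulated images match the data. Their Theorem 1 states that, for atomic distributions, an exact match of the images forces an exact match of the conformations. It treats all numbers of states alike and says nothing about an approximate match, which is all that a finite dataset can certify.

In this paper, we show how far such a guarantee can be made quantitative. The answer depends on the number $K$ of states and on their *rank*, the dimension of their affine span. Let $\Omega$ be the highest frequency of interest, with the radius of the molecule as unit of length. A box of $N^3$ voxels has Nyquist frequency $\Omega=\pi N/2$. For fixed $K$, fixed white-noise level, and fixed small accuracy, we obtain the following worst-case image counts as $\Omega\to\infty$.

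| Conformations | Images needed |
|---|---|
| $K\le3$, or any $K$ and rank $\le2$ | at most polynomial in $\Omega$ |
| $K=4$ | $\exp(\Theta(\Omega))$ |
| $K\ge4$, rank $\le3$ | $\exp(\Theta(K^{1/3}\Omega))$ |
| $K\ge4$, any rank | between $\exp(cK^{1/3}\Omega)$ and $\exp(CK^2\Omega)$ |

The constants in the exponentials are absolute. The upper bounds (Theorem 3) assume known uniform poses, no shifts, and no contrast transfer function (CTF). The lower bounds (Theorem 1) need none of these assumptions and apply to every algorithm.

The obstruction is geometric. A central Fourier slice can pass through any two frequencies, but not through three orthogonal ones. We place one feature near each of three such frequencies and encode information in their joint parity. Every image then almost misses one feature, and with it the parity. The harder part of the paper shows that, in rank three, no configuration is substantially worse than a grid version of this example.

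## 2 Related Work

**Identifiability.** Panaretos [2] and the authors of CryoGAN [3] study the recovery of one structure from the law of its projections, and [1] extends their approach to atomic mixtures. Ambiguities that involve unknown, nonuniform viewing angles are described in [4]. Ours persist when the poses are revealed.

**Moments and Covariance.** Covariance methods rest on the fact that two frequencies always share a slice [5, 6]. Yun, Caponera, and Panaretos [7] give convergence rates for the mean and covariance from a few views per particle. Balanov, Bendory, and Edidin [8] show that projections preserve invariant moments up to the order of the slice dimension. They note that this mechanism stops at order two in Cryo-EM, and that this does not by itself prevent recovery. We quantify what is lost for finite mixtures.

**Sample Complexity.** Orbit-recovery theory describes the dependence on the noise level for a fixed signal space [9]. Local stability of the ensemble problem is studied in [10], and [11] analyzes how overlapping image distributions limit the estimation of weights. For directly observed Gaussian mixtures with bounded means and fixed $K$, the sample complexity is polynomial in the dimension [12, 13]. The exponential costs found here are therefore due to projection. We know of no earlier exponential lower bound in the resolution for finite mixtures with known poses and full angular coverage, nor of the four-state threshold or the exponent $K^{1/3}$.

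**Borrowed Tools.** Parity measures are the switching components of discrete tomography [14]. Hiding a signal from the observed slices is the source of ill-conditioning in limited-angle tomography [15]. Moment matching and Hermite debiasing are standard for Gaussian mixtures [12]. Lemma 5 is a quantitative form of the leading-monomial argument behind the footprint bound [16]. We also use Lewitt's blobs [17] and a classical inequality for entire functions [18].

## 3 Background and Preliminaries

### 3.1 Image-Formation Model

Let $\mathbb B_r\subset\mathbb R^3$ be the closed ball of radius $r$ about the origin. Let $\mathcal F$ be the set of measurable $f:\mathbb R^3\to[0,1]$ that vanish outside $\mathbb B_1$. An image of $f$ is
$$Y=H_{\varphi}f+\sigma\mathsf N,\qquad H_\varphi f=C_{\mathbf c}*S_{\mathbf t}P_Rf. \tag{1}$$
Here $P_Rf(x)=\int f(R(x,z))\,dz$ is the projection at pose $R\in SO(3)$, $S_{\mathbf t}$ is a shift, the CTF satisfies $|\hat C_{\mathbf c}|\le1$, and $\mathsf N$ is Gaussian white noise on $\mathbb R^2$. The noise level $\sigma>0$ is known. With $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, the slice theorem reads $\widehat{P_Rf}(p)=\hat f(R(p,0))$.

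In the *ideal setting*, $H_\varphi=P_R$, and the poses are independent, uniform, and observed.

**Stochastic Modeling.** Each of the $n$ images uses a fresh conformation $f\sim\mu$, independent of its imaging parameters and noise. We write $\mathcal M(K,D)$ for the probability measures on $\mathcal F$ with at most $K$ atoms and rank at most $D$. The class of all $K$-state mixtures is $\mathcal M(K)=\mathcal M(K,K-1)$.

**Metric.** Structures are compared after low-pass filtering:
$$d_\Omega(f,g)=(2\pi)^{-3/2}\|\hat f-\hat g\|_{L_2(\mathbb B_\Omega)}.$$
Let $W_\Omega$ be the Wasserstein-1 distance with cost $d_\Omega$. Let $\overline W_\Omega\le W_\Omega$ be its analogue in which the cost is minimized over rotations, reflections, and translations of $g$. We prove lower bounds for $\overline W_\Omega$ and upper bounds for $W_\Omega$, so each bound holds for both. An estimator *has accuracy $\varepsilon$* on a class if, for every $\mu$ in the class, its error is at most $\varepsilon$ with probability at least $2/3$.

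**Hartley Transform.** We identify $f\in\mathcal F$ with the real function
$$F(\omega)=\int f(x)\operatorname{cas}(\omega\cdot x)\,dx,\qquad\operatorname{cas}=\cos+\sin.$$
It is bounded by 6 and is 6-Lipschitz. Each map $x\mapsto F(\xi+xv)$ extends to an entire function of exponential type at most $|v|$. Since $F(\omega)^2+F(-\omega)^2=2|\hat f(\omega)|^2$, we have
$$d_\Omega(f,g)=(2\pi)^{-3/2}\|F-G\|_{L_2(\mathbb B_\Omega)}\le\Omega^{3/2}\max_{\mathbb B_\Omega}|F-G|. \tag{2}$$

From now on, $\Omega\ge1$ and $0<\varepsilon\le1$. The letters $c,C$ denote positive constants that depend only on $K$ and $\sigma$ and may change between occurrences.

### 3.2 The Multi-CryoGAN Guarantee

Theorem 1 of [1] concerns atomic measures on nonnegative functions in $L_2(\mathbb R^3)$, taken modulo rotations and reflections. Its three further assumptions involve only the noise and the imaging parameters. It concludes that two such measures are equal whenever their image laws are equal. The continuous case is left open there.

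## 4 Method

### 4.1 Parameterization of the Hard Conformations

Set $k=\Omega/2$ and $\beta=k/(2\sqrt3)$. Let $\kappa$ be the Kaiser–Bessel blob, the probability density on $\mathbb B_{1/2}$ proportional to $I_0(\beta\sqrt{1-4|x|^2})$. By [17],
$$\hat\kappa(\omega)=\frac{\Phi\big(\sqrt{|\omega|^2/4-\beta^2}\big)}{\Phi(i\beta)},\qquad\Phi(z)=\frac{3(\sin z-z\cos z)}{z^3}.$$
Since $|\Phi|\le1$ on the real line,
$$|\hat\kappa(\omega)|\le\lambda:=\frac{\beta^3}{3(\beta\cosh\beta-\sinh\beta)}=e^{-\beta+O(\log\beta)}\qquad\text{for }|\omega|\ge2\beta, \tag{3}$$
where the asymptotic form refers to $\beta\to\infty$.

Define the envelope $\chi=\mathbf 1_{\mathbb B_{1/2}}*\kappa$ and the structures
$$f_y=\frac\chi2+\sum_{j=1}^3y_jg_j,\qquad g_j(x)=\frac16\chi(x)\cos(kx_j),\qquad y\in[0,1]^3. \tag{4}$$
They belong to $\mathcal F$ because $0\le f_y\le\chi\le\mathbf 1_{\mathbb B_1}$.

For $K\ge4$, let $m=\lfloor(2K)^{1/3}\rfloor-1\ge1$, and consider the signed measure
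$$w_m=\Big(2^{-m}\sum_{i=0}^m(-1)^i\binom mi\delta_{i/m}\Big)^{\otimes3}.$$
Its positive and negative parts have mass $1/2$. Let $\mu_+$ and $\mu_-$ be the images of these parts under $y\mapsto f_y$, multiplied by 2. Each has at most $\lceil(m+1)^3/2\rceil\le K$ atoms, so $\mu_\pm\in\mathcal M(K,3)$.

For $K=4$, a particle drawn from $\mu_+$ carries zero or two of the three gratings $g_j$. A particle drawn from $\mu_-$ carries one or three.

### 4.2 Estimation Scheme

Our upper bounds use moments of high order that involve only two frequencies:
$$M_{a,b}(\xi,\eta;\mu)=\int F(\xi)^aF(\eta)^b\,d\mu(F).$$
Let $\Delta(\mu,\nu)$ be the maximum of $|M_{a,b}(\xi,\eta;\mu)-M_{a,b}(\xi,\eta;\nu)|$ over $a+b\le2K$ and $\xi,\eta\in\mathbb B_\Omega$.

**Algorithm 1: Matching of two-frequency moments.**

> **Input:** images $Y_i$, poses $R_i$, and a bandwidth $h\in(0,1]$.
>
> 1. Choose an $\Omega h$-net of $\mathbb B_\Omega\times\mathbb B_\Omega$ with at most $Ch^{-6}$ points.
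> 2. For each net point, choose $R_0,p,q$ with $\xi=R_0(p,0)$ and $\eta=R_0(q,0)$. Compute $Z_i(p)=\int_{|x|\le1}Y_i(x)\operatorname{cas}(p\cdot x)\,dx$ and $Z_i(q)$.
> 3. Let $V(s,t)$ be the known variance of the noise in $sZ_i(p)+tZ_i(q)$. Set $Z_i^{a,b}=\partial_s^a\partial_t^b\,e^{sZ_i(p)+tZ_i(q)-V(s,t)/2}\big|_{s=t=0}$.
> 4. Estimate $M_{a,b}(\xi,\eta;\mu)$ by $(nv_h)^{-1}\sum_iZ_i^{a,b}\mathbf 1\{\|R_i-R_0\|\le h\}$, where $v_h$ is the Haar measure of this neighborhood of $R_0$.
>
> **Return** $\nu\in\mathcal M(K)$ whose largest deviation from these estimates is within $\Omega h$ of the infimum.

**Lemma 1.** *In the ideal setting, let $\mu\in\mathcal M(K)$ and $0<\delta\le1$. With $h=c\delta/\Omega$ and $n\ge C(\Omega/\delta)^{11}$, Algorithm 1 gives $\Delta(\mu,\nu)\le\delta$ with probability at least $2/3$.*

*Proof.* Condition on the pose $R_i$ and the conformation $F$. By the Gaussian moment-generating function, $Z_i^{a,b}$ has mean $F(R_i(p,0))^aF(R_i(q,0))^b$. Its second moment is at most $C$, since the noise in $Z_i(p)$ has variance at most $2\pi\sigma^2$.

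Each estimate thus has bias at most $C\Omega h$. As $v_h\ge ch^3$, its variance is at most $C/(nh^3)$. By Chebyshev's inequality and a union bound, all errors are at most $C\Omega h$, except with probability $C/(nh^{11})$.

On this event, $\mu$ is a candidate with deviation at most $C\Omega h$. The moments of $\mu$ and $\nu$ therefore agree within $C\Omega h$ on the net. They are $C$-Lipschitz in $(\xi,\eta)$, so $\Delta(\mu,\nu)\le C\Omega h$. $\square$

## 5 Lower Bounds and Counterexamples

### 5.1 Conformations with Bounded Support

**Lemma 2.** *For every fixed value of the imaging parameters $\varphi$, the laws of one image under $\mu_+$ and $\mu_-$ are within total variation $(\lambda/(19\sigma))^m$.*

*Proof.* The unit normal $\theta$ of the observed slice has a coordinate with $|\theta_j|\ge1/\sqrt3$. Every $\omega\perp\theta$ then satisfies $|\omega\mp ke_j|\ge k/\sqrt3=2\beta$. We have
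$$\hat g_j(\omega)=\frac1{12}\sum_\pm\hat\kappa(\omega\mp ke_j)\,\hat{\mathbf 1}_{\mathbb B_{1/2}}(\omega\mp ke_j).$$
Hence (3), the slice theorem, and Plancherel's identity give
$$\|H_\varphi g_j\|_2\le\frac\lambda{12}\sum_\pm\big\|P_R(\mathbf 1_{\mathbb B_{1/2}}e^{\pm ikx_j})\big\|_2\le\frac\lambda6\|P_R\mathbf 1_{\mathbb B_{1/2}}\|_2=\frac\lambda6\sqrt{\frac\pi8}. \tag{5}$$

The component of $Y-H_\varphi\chi/2$ in the span of $H_\varphi g_1,H_\varphi g_2,H_\varphi g_3$ is a sufficient statistic for $y$. Let $N_y$ be its Gaussian density. The total variation equals $\|\int N_y\,dw_m(y)\|_1$.

We integrate over $y_j$ first. Up to sign, this produces $2^{-m}$ times an $m$th finite difference of step $1/m$, which is $(2m)^{-m}$ times an average of $\partial_{y_j}^mN_y$. For a standard normal variable $Z$ and the Hermite polynomial $\mathrm{He}_m$,
$$\|\partial_{y_j}^mN_y\|_1=\Big(\frac{\|H_\varphi g_j\|_2}\sigma\Big)^m\,\mathbb E|\mathrm{He}_m(Z)|\le\Big(\frac{\|H_\varphi g_j\|_2}\sigma\Big)^m\sqrt{m!}.$$
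The other two factors of $w_m$ have absolute mass 1. The total variation is thus at most $(\|H_\varphi g_j\|_2/(2\sigma))^m$. We conclude by (5) and $\sqrt{\pi/8}/12<1/19$. $\square$

**Lemma 3.** *For $\Omega$ sufficiently large in terms of $K$, we have $\overline W_\Omega(\mu_+,\mu_-)\ge1/(50m^2)$.*

*Proof.* Let $T(f)=(2\pi)^{-3/2}\|\hat f\|_{L_2(\mathbb B_\Omega\setminus\mathbb B_{\Omega/4})}$. This functional is invariant under isometries and is 1-Lipschitz for $d_\Omega$.

As $\Omega\to\infty$, the formula for $\hat\kappa$ gives $\hat\kappa\to1$ pointwise. Since $|\hat\kappa|\le1$, we get $\chi\to\mathbf 1_{\mathbb B_{1/2}}$ in $L_2$. Up to $o(1)$ in $L_2$, the spectrum of $\chi$ therefore lies in $\mathbb B_{\Omega/8}$, and that of $g_j$ lies in the balls $\pm ke_j+\mathbb B_{\Omega/8}$. These six balls are disjoint and contained in the shell that defines $T$. As $\mathbb B_{1/2}$ has volume $\pi/6$,
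$$T(f_y)\to\tfrac16\sqrt{\pi/12}\;|y|\qquad\text{uniformly in }y.$$

For a grid point $y=(i_1,i_2,i_3)/m$, the integer $m^2|y|^2$ has the parity of $i_1+i_2+i_3$. If $y$ and $y'$ carry opposite signs in $w_m$, it follows that $\big||y|-|y'|\big|\ge1/(2\sqrt3\,m^2)$. Now $\frac16\sqrt{\pi/12}/(2\sqrt3)>0.024$. For large $\Omega$, the values of $T$ at any atom of $\mu_+$ and any atom of $\mu_-$ thus differ by at least $1/(50m^2)$. $\square$

**Theorem 1.** *Fix $K\ge4$, $\sigma>0$, and $\varepsilon\le1/(100K)$. In model (1), let the imaging parameters have any distribution, or let them be chosen on the basis of earlier images. They may be revealed to the estimator. For all sufficiently large $\Omega$, every estimator with accuracy $\varepsilon$ in $\overline W_\Omega$ on $\mathcal M(K,3)$ uses*
$$n\ \ge\ \frac13\Big(\frac{19\sigma}\lambda\Big)^m\ \ge\ \exp\big(K^{1/3}\Omega/17\big)$$
*images.*

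*Proof.* Since $m^2<(m+1)^3/2\le K$, Lemma 3 gives $\overline W_\Omega(\mu_+,\mu_-)>2\varepsilon$. The estimator therefore distinguishes $\mu_+$ from $\mu_-$ with error probabilities at most $1/3$. The two laws of the dataset must then be at total variation at least $1/3$.

Couple the two experiments image by image, using the same parameters as long as their histories agree. By Lemma 2, the total variation is at most $n(\lambda/(19\sigma))^m$. This gives the first inequality. The second follows from $\log(1/\lambda)\sim\Omega/(4\sqrt3)$, $m\ge(2K)^{1/3}/3$, and $12\sqrt3/2^{1/3}<17$. $\square$

Lemma 2 is not asymptotic. Take $K=4$ and the Nyquist frequency $\Omega=128\pi$ of a $256^3$ box, so that $\lambda<1.5\cdot10^{-22}$. Take $\sigma=10^{-3}$, which is a standard deviation of $0.128$ per pixel average, on projections of height at most 1. Telling $\mu_+$ from $\mu_-$ then takes more than $10^{19}$ images.

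The effect is also visible in the loss that Multi-CryoGAN minimizes. For $K=4$, keep $\varphi$ and the noise fixed, and replace $y_j$ by $1-y_j$ for the index $j$ in (5). This couples the two image laws at $L_2$ distance at most $\lambda/9$. Their Wasserstein distance is thus exponentially small, whatever the law of the noise.

### 5.2 Exact Ambiguities without Bounded Support

**Theorem 2.** *There are two four-atom measures on nonnegative Schwartz functions that differ modulo isometries, yet have the same image law for every distribution of the imaging parameters and every independent additive noise. The same is true of two atomless measures that are images of $\mathrm{Uniform}(0,1)$ under continuous piecewise-linear generators.*

*Proof.* In (4), replace $\chi$ by a nonzero Schwartz function with $0\le\chi\le1$ and spectrum in $\mathbb B_{2k/5}$. The scaled square of a real Schwartz function with spectrum in $\mathbb B_{k/5}$ will do. The spectra of $\chi,g_1,g_2,g_3$ are then disjoint, so
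$$\|f_y\|_2^2=\|\chi\|_2^2\Big(\frac14+\frac{|y|^2}{72}\Big).$$
In particular, $|y|^2$ is an invariant of the shape of $f_y$.

For every pose, the slice misses the spectrum of some $g_j$, because $2k/5<k/\sqrt3$. The clean image is then unchanged by the reflection $y_j\mapsto1-y_j$. Consequently, two laws of $y$ produce the same image law if their difference changes sign under each of the three reflections.

The uniform measures on the even and on the odd vertices of the cube have this property. They give $|y|^2\in\{0,2\}$ and $|y|^2\in\{1,3\}$, respectively, which proves the first claim.

For the second claim, attach to each vertex the first tenth of the segment that joins it to the center of the cube. Choose a simple polygonal arc in the cube that contains these eight segments. Give it an arclength density proportional to $1\pm\frac12$ on the even segments, $1\mp\frac12$ on the odd segments, and $1$ elsewhere. The two normalizing constants agree, and the difference of the two measures changes sign under each reflection. They give different probabilities to $\{|y|^2\le1/2\}$. Their quantile parameterizations are continuous and piecewise linear. $\square$

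Theorem 1 of [1] is therefore false as printed, and so is its analogue for a one-dimensional latent variable. Bounded support, which is assumed in [2], is a natural hypothesis that excludes these examples. Our Theorem 1 shows that adding it can leave the two image laws exponentially close.

## 6 Theoretical Guarantee of Recovery

We now show that the number of states, the rank, and the order of the exponent in Theorem 1 cannot be improved.

**Notations and Preliminaries.** Throughout, $w=\mu-\nu$ is the difference of two probability measures with at most $K$ atoms each.

**Lemma 4.** *Suppose that the atoms lie in a metric space of diameter at most 24 and that the Wasserstein-1 distance of $\mu$ and $\nu$ is at least $\rho>0$. Then some set $\mathcal A$ of atoms has $w(\mathcal A)\ge\rho/48$ and is at distance at least $\rho/(4K)$ from all other atoms.*

*Proof.* Join two atoms when their distance is less than $\rho/(4K)$. Each connected component has diameter at most $\rho/2$. Let $\mathcal A$ be the union of the components of positive $w$-mass. A coupling that keeps as much mass as possible within components costs at most $\rho/2+24w(\mathcal A)$. $\square$

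**Lemma 5.** *Suppose that the atoms lie in $[-12,12]^J$, with $J\le4K^2$, and that the Wasserstein-1 distance for the $\ell_\infty$ norm is at least $\rho\in(0,1]$. Then some multi-index $\alpha$ satisfies*
$$\prod_j(\alpha_j+1)\le2K,\qquad\Big|\int y^\alpha\,dw\Big|\ge c\rho^C. \tag{6}$$

*Proof.* Write $w_\alpha=\int y^\alpha dw$, and take $\mathcal A$ from Lemma 4. For atoms $u\in\mathcal A$ and $v\notin\mathcal A$, choose $j$ with $|u_j-v_j|\ge\rho/(4K)$ and set $\ell_{uv}(y)=(y_j-v_j)/(u_j-v_j)$. On the atoms, the polynomial
$$1-\prod_{u\in\mathcal A}\Big(1-\prod_{v\notin\mathcal A}\ell_{uv}\Big)$$
is the indicator of $\mathcal A$. It has degree at most $K^2$ and coefficients bounded by $C\rho^{-K^2}$. Hence $|w_\alpha|\ge c\rho^C$ for some $|\alpha|\le K^2$.

Suppose that $N=\prod_j(\alpha_j+1)>2K$. Consider the $N\times N$ matrix with entries
$$w_{\alpha-\alpha'+\alpha''}=\int y^{\alpha-\alpha'}y^{\alpha''}dw,\qquad0\le\alpha',\alpha''\le\alpha\ \text{ coordinatewise}.$$
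It is a sum of at most $2K$ matrices of rank one, so its determinant vanishes. Its entries are bounded by $C$, and all its diagonal entries equal $w_\alpha$.

Let $\prec$ be the graded lexicographic order. In the expansion of the determinant, every permutation other than the identity uses an entry with $\alpha''\prec\alpha'$. For that entry, $\alpha-\alpha'+\alpha''\prec\alpha$. Therefore
$$|w_\alpha|^N\le C\max_{\tilde\alpha\prec\alpha}|w_{\tilde\alpha}|.$$
We may thus replace $\alpha$ by a smaller multi-index and keep a bound of the form $c\rho^C$. The number of replacements is at most the number of monomials of degree at most $K^2$. When they stop, (6) holds. $\square$

**Lemma 6.** *Let $H$ be entire of exponential type at most $\tau$, with $|H|\le A$ on $\mathbb R$ and $H(x_0)\ne0$ for some real $x_0$. For every $L>0$,*
$$\frac1{2L}\int_{x_0-L}^{x_0+L}\log\frac A{|H(x)|}\,dx\le\pi^2\log\frac A{|H(x_0)|}+2\pi\tau L.$$

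*Proof.* Normalize so that $A=1$ and $x_0=0$, and put $u=-\log|H|\ge0$ on $\mathbb R$. For such functions, the Poisson inequality [18, Ch. III] states that
$$\log|H(z)|\le\tau|\operatorname{Im}z|-\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|z-x|^2}\,u(x)\,dx\qquad(\operatorname{Im}z\ne0).$$
Let $I=\int_{-L}^Lu$. On the circle $|z|=L$, the right side is at most $|\operatorname{Im}z|\,(\tau-I/(4\pi L^2))$. Averaging over the circle and using the subharmonicity of $\log|H|$ gives
$$-u(0)\le\frac{2L}\pi\Big(\tau-\frac I{4\pi L^2}\Big),$$
which is the claim. $\square$

**Theorem 3.** *In the ideal setting, Algorithm 1, with a suitable bandwidth, has accuracy $\varepsilon$ in $W_\Omega$ on $\mathcal M(K,D)$ as soon as*
$$n\ge C\Big(\frac\Omega\varepsilon\Big)^Ce^{E\Omega},\qquad E=\begin{cases}0,&D\le2,\\2000\,K^{1/3},&D=3,\\3400\,K^2,&D\ge4.\end{cases}$$
*Here $C$ depends only on $K$ and $\sigma$.*

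*Proof.* Let $\mu\in\mathcal M(K,D)$ and $\nu\in\mathcal M(K)$ satisfy $W_\Omega(\mu,\nu)\ge\varepsilon$. The rank of $\nu$ is not restricted. Put $\rho=\varepsilon\Omega^{-3/2}/15$ and $\Delta=\Delta(\mu,\nu)$. We shall prove that
$$\Delta\ge c\rho^Ce^{-E'\Omega}, \tag{7}$$
with $E'=0$, $180K^{1/3}$, and $302K^2$ in the three cases. The theorem then follows from Lemma 1, with $\delta$ equal to half the right side of (7). Steps 1 to 4 treat $D\le3$, and Step 5 treats any rank.

*Step 1: Choice of coordinates.* Fix an atom $F_0$ of $\mu$. We apply Gaussian elimination with complete pivoting to the functions $U_F=F-F_0$, where $F$ ranges over the atoms of $\mu$.

At step $j$, choose an atom $G$ and a point $\xi_j\in\mathbb B_\Omega$ that maximize $|U_G(\xi_j)|$. Stop if this maximum is at most $\rho$. Otherwise, set $\psi_j=U_G/U_G(\xi_j)$ and replace every $U_F$ by $U_F-U_F(\xi_j)\psi_j$. Each completed step lowers the dimension of the span of the $U_F$. The number $J$ of completed steps is thus at most $D$, and the final $U_F$ vanish identically if $J=3$.

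We have $|\psi_j|\le1$ on $\mathbb B_\Omega$, $\psi_j(\xi_j)=1$, and $\psi_j(\xi_i)=0$ for $i<j$. A step at most doubles $\max_F\sup_{\mathbb R^3}|U_F|$, so $|\psi_j|\le48/\rho$ on $\mathbb R^3$. Back substitution gives linear combinations $B_1,\dots,B_J$ of the $\psi_j$ with
$$B_j(\xi_i)=\delta_{ij},\qquad|B_j|\le4\text{ on }\mathbb B_\Omega,\qquad|B_j|\le C/\rho\text{ on }\mathbb R^3. \tag{8}$$

For an atom $F$ of either measure, define
$$y_j=F(\xi_j)-F_0(\xi_j),\qquad r_F=F-F_0-\sum_{j=1}^Jy_jB_j.$$
For an atom of $\mu$, the residual $r_F$ equals the final $U_F$: both vanish at all $\xi_j$, and their difference lies in the span of the $B_j$. In that case, $|r_F|\le\rho$ on $\mathbb B_\Omega$.

For $\omega\in\mathbb B_\Omega$, the square $r_F(\omega)^2$ is a quadratic polynomial in values of $F$ with bounded coefficients. Each of its monomials involves at most two frequencies. Hence
$$\int r_F(\omega)^2\,d\nu\le\int r_F(\omega)^2\,d\mu+C\Delta. \tag{9}$$

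*Step 2: A large moment.* We may assume that $\Delta\le1$ and that the last term of (9) is at most $\rho^2$, since (7) holds otherwise. Let $\widetilde W$ be the $\ell_\infty$ Wasserstein distance between the laws of $y$ under $\mu$ and $\nu$. Lift an optimal coupling of these laws to a coupling of $\mu$ and $\nu$. By (2), (8), (9), and the Cauchy–Schwarz inequality,
$$\varepsilon\le\Omega^{3/2}\big(\rho+\sqrt2\,\rho+12\widetilde W\big).$$
Thus $\widetilde W\ge\rho$. Lemma 5 provides $\alpha$ with $\prod_j(\alpha_j+1)\le2K$, hence $|\alpha|<2K$, and
$$\gamma:=\Big|\int y^\alpha dw\Big|\ge c\rho^C.$$
If $\alpha$ has at most two nonzero entries, then $\gamma\le C\Delta$, and (7) holds with $E'=0$. This settles the case $D\le2$.

*Step 3: Reduction to a binary form.* In the remaining case, $J=3$. After relabeling the coordinates, $\alpha=(a,b,l)$ with $a\ge b\ge l\ge1$. Put $d=b+l$ and
$$Q(s,t)=\int y_1^a\,(sy_2+ty_3)^d\,dw.$$
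The coefficients of $Q$ are bounded by $C$, and that of $s^bt^l$ has modulus at least $\gamma$. For $\omega\in\mathbb B_\Omega$,
$$B_2(\omega)y_2+B_3(\omega)y_3=F(\omega)-F_0(\omega)-B_1(\omega)y_1-r_F(\omega).$$
Without $r_F(\omega)$, the integrand of $Q(B_2(\omega),B_3(\omega))$ would be a polynomial in $F(\xi_1)$ and $F(\omega)$ with bounded coefficients and degree at most $|\alpha|$. Its integral would be at most $C\Delta$ in modulus. Restoring $r_F(\omega)$ changes the integrand by at most $C|r_F(\omega)|$. Since $r_F=0$ for the atoms of $\mu$, (9) yields
$$|Q(B_2(\omega),B_3(\omega))|\le C\sqrt\Delta\qquad\text{for all }\omega\in\mathbb B_\Omega. \tag{10}$$

*Step 4: A frequency at which the form is large.* Factor $Q$ over $\mathbb C$ as
$$Q(s,t)=\Lambda\prod_{i=1}^d(p_is+q_it),\qquad\max(|p_i|,|q_i|)=1,\qquad|p_1|\le\dots\le|p_d|.$$
By Jensen's formula, $|\Lambda|$ is the geometric mean of $|Q(1,t)|$ on $|t|=1$, so $|\Lambda|\le C$. Every term in the coefficient of $s^bt^l$ contains $b=d-l$ of the numbers $p_i$, at least one of which has $i\le l+1$. Hence $\gamma\le2^d|\Lambda||p_{l+1}|$. It follows that
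$$|\Lambda|\ge c\gamma,\qquad|p_i|\ge c\gamma\quad\text{for }i>l.$$

Let $\omega(x)=\xi_2+x(\xi_3-\xi_2)$ and $H_i(x)=p_iB_2(\omega(x))+q_iB_3(\omega(x))$. Each $H_i$ is entire of type at most $2\Omega$ and is bounded on $\mathbb R$ by $A=C/\rho\ge1$. Moreover, $H_i(0)=p_i$ and $H_i(1)=q_i$.

All but $l$ of the factors are thus large at $x=0$, so we search close to that point. Put $L=\sqrt{l/d}\le1$ and $u_i=\log(A/|H_i|)\ge0$.

- For $i>l$, Lemma 6 with center 0 and radius $L$ bounds the mean of $u_i$ over $[0,L]$ by $C\log(2/\rho)+8\pi\Omega L$.
- For $i\le l$, we have $|H_i(x_0)|=1$ for some $x_0\in\{0,1\}$. Lemma 6 with center $x_0$ and radius 1 bounds the same mean by $(2\pi^2\log A+8\pi\Omega)/L$.

Summing, we find $x\in[0,L]$ with
$$\sum_iu_i(x)\le C\log\frac2\rho+8\pi\Omega\Big(dL+\frac lL\Big)=C\log\frac2\rho+16\pi\Omega\sqrt{dl}.$$
Since $a\ge b\ge l$ and $abl\le2K$,
$$dl\le2bl\le2(abl)^{2/3}\le2(2K)^{2/3},$$
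so $16\pi\sqrt{dl}\le90K^{1/3}$. At the point $\omega(x)\in\mathbb B_\Omega$, the left side of (10) equals $|\Lambda|\prod_i|H_i(x)|$ and is therefore at least $c\rho^Ce^{-90K^{1/3}\Omega}$. Squaring gives (7) for $D=3$.

*Step 5: Arbitrary rank.* By (2), Lemma 4 applies to $\mu$ and $\nu$ with the maximum norm on $\mathbb B_\Omega$. Let $\mathcal A$ be the resulting set. For $\omega\in\mathbb B_\Omega$, define
$$P(z)=\prod_{F\in\mathcal A}(z-F(\omega)),\qquad\tilde P(z)=\prod_{G\notin\mathcal A}(z-G(\omega)).$$
Their resultant $\operatorname{Res}(\omega)=\prod_{F\in\mathcal A,\,G\notin\mathcal A}(F(\omega)-G(\omega))$ has at most $K^2$ factors.

The Bézout identity for resultants gives $SP+\tilde S\tilde P=\operatorname{Res}(\omega)$ with $\deg\tilde S<\deg P$. The coefficients of $\tilde S$ are integer polynomials in those of $P$ and $\tilde P$, so they are bounded by $C$. Evaluated at $z=F(\omega)$, the polynomial $\tilde S\tilde P$ equals $\operatorname{Res}(\omega)$ for atoms in $\mathcal A$ and 0 for the others. Therefore
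$$|\operatorname{Res}(\omega)|\,w(\mathcal A)\le C\Delta. \tag{11}$$

Each factor $F-G$ has modulus at least $\rho/(4K)$ at some $\xi\in\mathbb B_\Omega$. Apply Lemma 6, with $\tau=1$ and $L=2\Omega$, on every line through $\xi$. Integrating in polar coordinates over $\xi+\mathbb B_{2\Omega}\supset\mathbb B_\Omega$ gives
$$\int_{\mathbb B_\Omega}\log\frac{12}{|F-G|}\le32\pi\Omega^3\Big(\pi^2\log\frac{48K}\rho+4\pi\Omega\Big).$$
We divide by the volume of $\mathbb B_\Omega$ and sum over the factors. This shows that $|\operatorname{Res}(\omega)|\ge c\rho^Ce^{-96\pi K^2\Omega}$ for some $\omega\in\mathbb B_\Omega$. Together with (11) and $w(\mathcal A)\ge\rho/48$, this proves (7). $\square$

Theorems 1 and 3 match in rank three. Let $n^*$ be the least number of images that permits accuracy $\varepsilon$ on $\mathcal M(K,3)$ in the ideal setting. For fixed $K\ge4$, $\sigma$, and $\varepsilon\le1/(100K)$,
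$$\frac{K^{1/3}}{17}\le\liminf_{\Omega\to\infty}\frac{\log n^*}\Omega\le\limsup_{\Omega\to\infty}\frac{\log n^*}\Omega\le2000\,K^{1/3}.$$
Since $\mathcal M(3)=\mathcal M(3,2)$ and $\mathcal M(4)=\mathcal M(4,3)$, the jump from three states to four involves no assumption on the rank.

## 7 Several Views of Each Particle

A *tilt series* is a fixed list $T_1,\dots,T_v\in SO(3)$. A particle at pose $R$ is imaged at the poses $RT_1,\dots,RT_v$, with independent noises and no change of conformation.

**Theorem 4.** *Consider the ideal setting with fixed $\sigma$.*

1. *With two perpendicular views, $C(\Omega/\varepsilon)^C$ particles suffice for accuracy $\varepsilon$ in $W_\Omega$ on $\mathcal M(7)$.*
2. *For every fixed finite tilt series, there is $c_0>0$ such that accuracy $1/200$ in $\overline W_\Omega$ on $\mathcal M(8)$ requires at least $e^{c_0\Omega}$ particles for all sufficiently large $\Omega$.*

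*Proof.* Any three frequencies lie in the union of two perpendicular central planes. Indeed, take a plane through the first two, and a plane through its normal and the third. Algorithm 1 thus extends to moments at three frequencies. The net now has at most $Ch^{-9}$ points, and the proof of Lemma 1 applies with exponent 14 in place of 11.

Let $\mu,\nu\in\mathcal M(7)$ satisfy $W_\Omega(\mu,\nu)\ge\varepsilon$. For each pair of atoms, choose a frequency in $\mathbb B_\Omega$ at which they differ most. Use the values of $F$ at these frequencies as coordinates. By (2), Lemma 5 applies with $\rho=\varepsilon\Omega^{-3/2}$. Its multi-index has $\prod_j(\alpha_j+1)\le14<2^4$, so it has at most three nonzero entries. Some three-frequency moment of order less than 14 therefore differs by at least $c\rho^C$. This proves the first claim.

For the second claim, let $\Sigma$ be the union of the planes $T_i(\mathbb R^2\times\{0\})$. Consider the quadruples of unit vectors that lie in a common rotated copy $R\Sigma$. They form a finite union of smooth images of $SO(3)\times(S^1)^4$, which has dimension 7. This is a null set in $(S^2)^4$, which has dimension 8. Choose $(u_1,\dots,u_4)$ outside this set, with the vectors $\pm u_j$ distinct. By compactness,
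$$\zeta:=\min_R\max_j\operatorname{dist}(u_j,R\Sigma)>0.$$

Repeat the construction (4) with $\beta=\zeta k/2$ and the four gratings $g_j(x)=\frac18\chi(x)\cos(ku_j\cdot x)$. Let $\mu_+$ and $\mu_-$ be uniform on the structures given by the eight even and the eight odd points of $\{0,1\}^4$.

For every $R$, the argument for (5) gives one index $j$ with $\|P_{RT_i}g_j\|_2\le\lambda$ for all $i$. As in Lemma 2, the total variation per particle is at most $\sqrt v\,\lambda/\sigma=e^{-\zeta\Omega/4+o(\Omega)}$. As in Lemma 3,
$$\overline W_\Omega(\mu_+,\mu_-)\ge\tfrac18\sqrt{\pi/12}\,(2-\sqrt3)-o(1),$$
which exceeds $1/100$ for large $\Omega$. The proof of Theorem 1 now applies. $\square$

## 8 Conclusion

We have located the point at which distribution matching ceases to admit a polynomial worst-case guarantee. In the ideal setting, three states or two linear modes can be recovered at polynomial cost, while a fourth state can make the cost exponential in the resolution. In rank three, the exponent grows as the cube root of the number of states. The hard distributions are well separated, and pose estimation does not help to tell them apart.

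These results do not say that typical molecules are hard. Our examples have three modes that are concentrated in different Fourier directions. The upper bounds count images only, and we have not tried to make Algorithm 1 fast or its polynomial factors small. Two questions remain open: whether the exponent $K^{1/3}$ is correct in every rank, and which upper bounds hold when the poses are unknown.
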